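# A Direct Proof of the Second-Order Necessary Conditions for Problems with $C^{1,1}$ Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty, Strodiot and Nguyen obtained a second-order necessary condition for finite-dimensional mathematical programs with $C^{1,1}$ data, expressed through the generalized Hessian matrix of the Lagrangian. We prove their theorem in full, directly from the definition of that object. The classical Taylor formula holds on almost every segment issuing from the minimum point, and a sequence defining a tangent direction can be moved onto such segments. The required matrix is then a cluster point of ordinary Hessians. No nonsmooth calculus is used.

## 1. Introduction

When the data of a mathematical program have locally Lipschitz gradients, the Lagrangian may have no Hessian at a solution. Hiriart-Urruty, Strodiot and Nguyen [8] showed that a second-order necessary condition survives in terms of the *generalized Hessian matrix*, the convex hull of the limits of nearby Hessians. Their main theorem [8, Thm. 3.2] concerns a local minimum, a Kuhn-Tucker multiplier, and a direction $d$ tangent to the set of feasible points satisfying complementarity with that multiplier. It states that $\langle Ad,d\rangle\ge 0$ for some element $A$ of the generalized Hessian of the Lagrangian.

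The difficulty is that the Hessian may fail to exist along the whole of a given segment. In [8] this is overcome by a generalized Taylor expansion valid on every segment. The expansion comes from a one-dimensional version and a chain rule, and the chain rule from a support function formula proved in [7]. Upper semicontinuity of the generalized Hessian then allows a passage to the limit.

Later treatments use generalized second-order directional derivatives; see Cominetti and Correa [5], Liu and Křížek [10], and La Torre [9]. Inequalities for such derivatives are quickly obtained, but a further theorem is needed to produce a matrix. The shortest earlier route known to us uses either the formula of [7] or Clarke's mean value theorem for generalized Jacobians [4, Prop. 2.6.5], and the difficulty then lies in the quoted result. More recently, An and Tuyen [1, Thm. 3.5] proved a version for the limiting second-order subdifferential, again by way of a generalized Taylor formula, due to Feng and Li.

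Our observation is that *the exceptional segments need not be treated at all*. A tangent direction is defined by a sequence, and the inequality to be proved is unaffected by a sufficiently small perturbation of that sequence. We may therefore choose segments on which the classical Taylor formula holds. This removes the generalized Taylor or mean value theorem, the chain rule, the support function formula, and every use of convexity or upper semicontinuity of the generalized Hessian. A single passage to the limit remains.

Two ingredients are borrowed. Finding good lines through the theorems of Rademacher and Fubini is a standard device, used by Clarke [3, 4]. It is the first step in the proof of his mean value theorem, and the only step we need. The reduction of the constrained problem to the Lagrangian is the classical one, also followed in [8].

Sect. 2 gives the definition and the Taylor formula, and Sect. 3 the optimality conditions. The complete argument consists of the proofs of Lemma 2.1 and Thms. 3.1 and 3.2; none of the remarks is used in it.

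## 2. The Hessian of a $C^{1,1}$ Function

Throughout, $\mathcal O$ is an open subset of $\mathbb R^p$, and "null" and "almost every" refer to Lebesgue measure. We use three textbook facts (see, for example, [6]).

- *Rademacher's theorem.* A locally Lipschitz mapping from $\mathcal O$ to $\mathbb R^p$ is Fréchet differentiable outside a Borel null set.
- *Fubini's theorem.* A Borel subset of a product of two Euclidean spaces is null if and only if almost all of its sections are null, whichever factor indexes the sections.
- *The fundamental theorem of calculus.* A Lipschitz function $\psi$ on $[0,1]$ satisfies $\psi(1)-\psi(0)=\int_0^1\psi'(s)\,ds$.

### 2.1. *Definition of $\partial^2\varphi$*

We write $\varphi\in C^{1,1}(\mathcal O)$ if $\varphi:\mathcal O\to\mathbb R$ is differentiable and $\nabla\varphi$ is locally Lipschitz. The derivative of $\nabla\varphi$ at $y$, when it exists, is the Hessian $\nabla^2\varphi(y)$.

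**Definition 2.1** [8, Def. 2.1]. For $\varphi\in C^{1,1}(\mathcal O)$ and $x_0\in\mathcal O$, the generalized Hessian matrix $\partial^2\varphi(x_0)$ is the convex hull of all limits $\lim_k\nabla^2\varphi(y_k)$, where $y_k\to x_0$ through points at which the Hessian exists.

### 2.2. *Taylor's Formula on Almost Every Segment*

**Lemma 2.1.** *Let $\varphi\in C^{1,1}(\mathcal O)$ and $x_0\in\mathcal O$. For almost every $v$ with $[x_0,x_0+v]\subset\mathcal O$, the Hessian $\nabla^2\varphi(x_0+sv)$ exists for almost every $s\in\,]0,1[$, and*

$$\varphi(x_0+v)-\varphi(x_0)-\langle\nabla\varphi(x_0),v\rangle=\int_0^1(1-s)\,\langle\nabla^2\varphi(x_0+sv)v,v\rangle\,ds. \tag{2.1}$$

*Proof.* Let $N$ be a Borel null set outside which $\nabla\varphi$ is differentiable. For each $s\in\,]0,1[$, the set $\{v\mid x_0+sv\in N\}=(N-x_0)/s$ is null. By Fubini's theorem, almost every $v$ therefore satisfies $x_0+sv\notin N$ for almost every $s\in\,]0,1[$. For such a $v$ with $[x_0,x_0+v]\subset\mathcal O$, the function

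$$\psi(s)=\varphi(x_0+sv)+(1-s)\langle\nabla\varphi(x_0+sv),v\rangle$$

is Lipschitz on $[0,1]$, and $\psi'(s)$ equals the integrand in (2.1) whenever $x_0+sv\notin N$. Thus (2.1) is the identity $\psi(1)-\psi(0)=\int_0^1\psi'(s)\,ds$. □

## 3. Second-Order Necessary Conditions

### 3.1. *Unconstrained Problems*

We assume minimality only along one sequence, so that the result will also serve in the presence of constraints.

**Theorem 3.1.** *Let $\varphi\in C^{1,1}(\mathcal O)$, $x_0\in\mathcal O$ and $\nabla\varphi(x_0)=0$. Suppose that $t_k\to0^+$, $d_k\to d$, and $\varphi(x_0+t_kd_k)\ge\varphi(x_0)$ for all large $k$. Then $\langle Ad,d\rangle\ge0$ for some $A\in\partial^2\varphi(x_0)$.*

*Proof.* Let $B\subset\mathcal O$ be an open ball centered at $x_0$ on which $\nabla\varphi$ is Lipschitz, with constant $K$. For large $k$, the conditions

$$\|e-d_k\|<\frac1k,\qquad x_0+t_ke\in B,\qquad \varphi(x_0+t_ke)-\varphi(x_0)>-\frac{t_k^2}{k}$$

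define an open set of vectors $e$ containing $d_k$. Having positive measure, this set contains a vector $e_k$ such that Lemma 2.1 applies to $v=t_ke_k$. Dividing (2.1) by $t_k^2$ gives

$$\int_0^1(1-s)\,\langle\nabla^2\varphi(x_0+st_ke_k)e_k,e_k\rangle\,ds>-\frac1k .$$

Since $\int_0^1(1-s)\,ds=\frac12$, there is a point $y_k=x_0+s_kt_ke_k\in B$, with $0<s_k<1$, at which the Hessian exists and

$$\langle\nabla^2\varphi(y_k)e_k,e_k\rangle>-\frac2k. \tag{3.1}$$

The matrices $\nabla^2\varphi(y_k)$ have operator norm at most $K$, so a subsequence converges to some $A$. As $y_k\to x_0$, Definition 2.1 gives $A\in\partial^2\varphi(x_0)$. As $e_k\to d$, (3.1) gives $\langle Ad,d\rangle\ge0$. □

At an unconstrained local minimum the hypotheses hold for every $d$, with $t_k=1/k$ and $d_k=d$. This yields [8, Thm. 3.1].

### 3.2. *Constrained Problems*

Let $f,g_1,\dots,g_m,h_1,\dots,h_n\in C^{1,1}(\mathbb R^p)$, and consider the problem

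$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le m),\qquad h_j(x)=0\ \ (1\le j\le n). \tag{C}$$

Its Lagrangian is

$$L(x,\lambda,\mu)=f(x)+\sum_{i=1}^m\lambda_ig_i(x)+\sum_{j=1}^n\mu_jh_j(x),$$

and $\partial^2_{xx}L(x_0,\lambda,\mu)$ stands for the generalized Hessian of $L(\cdot,\lambda,\mu)$ at $x_0$. A *Kuhn-Tucker multiplier* at a feasible point $x_0$ is a pair $(\lambda,\mu)$ with

$$\nabla_xL(x_0,\lambda,\mu)=0,\qquad \lambda_i\ge0,\quad \lambda_ig_i(x_0)=0\quad(1\le i\le m). \tag{KT}$$

For such a pair, put

$$G(\lambda)=\{x \text{ feasible for (C)}\mid g_i(x)=0\text{ whenever }\lambda_i>0\}.$$

Let $T_\lambda$ be its Bouligand tangent cone at $x_0$. Thus $d\in T_\lambda$ means that $x_0+t_kd_k\in G(\lambda)$ for some sequences $t_k\to0^+$ and $d_k\to d$.

**Theorem 3.2** (Hiriart-Urruty, Strodiot and Nguyen [8, Thm. 3.2]). *Suppose that $x_0$ is a local minimum of* (C), *that $(\lambda,\mu)$ is any Kuhn-Tucker multiplier at $x_0$, and that $d\in T_\lambda$. Then $\langle Ad,d\rangle\ge0$ for some $A\in\partial^2_{xx}L(x_0,\lambda,\mu)$.*

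*Proof.* The $C^{1,1}$ function $\varphi=L(\cdot,\lambda,\mu)$ coincides with $f$ on $G(\lambda)$. By (KT), $x_0\in G(\lambda)$ and $\nabla\varphi(x_0)=0$. Choose $t_k\to0^+$ and $d_k\to d$ with $x_0+t_kd_k\in G(\lambda)$. These points are feasible and tend to $x_0$, so for large $k$

$$\varphi(x_0+t_kd_k)=f(x_0+t_kd_k)\ge f(x_0)=\varphi(x_0).$$

Thm. 3.1 now applies. □

The statement in [8] also assumes a constraint qualification. Its only role is to guarantee that a multiplier exists, so we have omitted it. When $T_\lambda$ equals its linearization, which is hypothesis $(H_2)$ of [8], Thm. 3.2 becomes [8, Cor. 3.1].

*Remark 3.1.* The Fritz John form [8, Remark 3.3] follows by applying Thm. 3.2 to the objective $\lambda_0f$ with $\lambda_0\ge0$, for which $x_0$ is still a local minimum.

*Remark 3.2.* The proof gives more than was stated. The matrix $A$ is a limit of ordinary Hessians at points $y_k$, and for $d\ne0$ these points approach $x_0$ *in the direction $d$*:

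$$\frac{y_k-x_0}{\|y_k-x_0\|}\to\frac d{\|d\|}.$$

Directional convergence of this kind appears in the second-order conditions of Chaney [2]. It makes the test strictly sharper. For $\varphi(x)=x|x|$ we have $\varphi'(0)=0$ and $\partial^2\varphi(0)=[-2,2]$, so the condition of [8] holds at $0$ for every $d$. In the direction $d=-1$, however, the only limit of Hessians is $-2$, which excludes a minimum.

*Remark 3.3.* Although we did not need it, the generalized Taylor expansion [8, Thm. 2.3] also follows from Lemma 2.1 without a chain rule. Let $\varphi\in C^{1,1}(\mathcal O)$, $[a,b]\subset\mathcal O$, $v=b-a\neq0$, and

$$r=2\big(\varphi(b)-\varphi(a)-\langle\nabla\varphi(a),v\rangle\big).$$

The assertion is that $r=\langle Mv,v\rangle$ for some $s\in\,]0,1[$ and some $M\in\partial^2\varphi(a+sv)$.

Let $\alpha(s)\le\beta(s)$ be the lower and upper limits of $\langle\nabla^2\varphi(y)v,v\rangle$ as $y\to a+sv$ through points where the Hessian exists, the value $y=a+sv$ being allowed. Then $\alpha$ is lower semicontinuous and $\beta$ is upper semicontinuous. The Hessians are bounded near $[a,b]$, so Definition 2.1 gives

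$$\{\langle Mv,v\rangle\mid M\in\partial^2\varphi(a+sv)\}=[\alpha(s),\beta(s)].$$

Choose $v_k\to v$ such that (2.1) holds for each $v_k$, with $x_0=a$. The integrands are uniformly bounded for large $k$, and Fatou's lemma yields

$$\int_0^1(1-s)\alpha(s)\,ds\le\frac r2\le\int_0^1(1-s)\beta(s)\,ds.$$

Hence neither of the disjoint open subsets $\{\alpha>r\}$ and $\{\beta<r\}$ of $]0,1[$ is the whole interval. By connectedness some $s$ lies in neither, and then $r\in[\alpha(s),\beta(s)]$, as required.

## References

1. An DTV, Tuyen NV (2024) On second-order optimality conditions for $C^{1,1}$ optimization problems via Lagrangian functions. arXiv:2412.19557
2. Chaney RW (1987) Second-order necessary conditions in constrained semismooth optimization. SIAM J Control Optim 25:1072–1081
3. Clarke FH (1976) On the inverse function theorem. Pacific J Math 64:97–102
4. Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York
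5. Cominetti R, Correa R (1990) A generalized second-order derivative in nonsmooth optimization. SIAM J Control Optim 28:789–809
6. Evans LC, Gariepy RF (1992) Measure theory and fine properties of functions. CRC Press, Boca Raton
7. Hiriart-Urruty J-B (1982) Characterizations of the plenary hull of the generalized Jacobian matrix. Math Programming Study 17:1–12
8. Hiriart-Urruty J-B, Strodiot J-J, Nguyen VH (1984) Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl Math Optim 11:43–56
9. La Torre D (2003) On generalized derivatives for $C^{1,1}$ vector optimization problems. J Appl Math 2003(7):365–376
10. Liu L, Křížek M (1997) The second order optimality conditions for nonlinear mathematical programming with $C^{1,1}$ data. Appl Math 42:311–320
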